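\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Generic identifiability of the conjugate discrete-time algebraic Riccati equation from its transformed equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Composing the operator of a conjugate discrete-time algebraic Riccati equation with itself gives a standard Riccati equation, which is known to inherit the maximal solution under suitable assumptions. We ask whether it determines the original equation. Let there be $n\geq2$ states and $m$ inputs, $1\leq m\leq n$. We prove that a generic conjugate Riccati operator is determined by its square, among all such operators with at most $m$ inputs, if and only if $m\leq n-\sqrt n$. The same threshold holds for every even iterate. If $(n-m)^2=n-1$, there are generically finitely many candidates, and uniqueness fails on an open set of regulator problems. If $(n-m)^2<n-1$, a generic operator belongs to a family of candidates of dimension $n-1-(n-m)^2$. For $2m<n$ and generic data, we recover the original equation from the transformed one by solving a linear system.
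\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation, inheritance property, identifiability, square root, cosquare, antilinear system
\MSC 15A24\sep 15A29\sep 39B12\sep 93B30
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is an inverse problem for the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\cR(X):=A^H\overline X(I+G\overline X)^{-1}A+H,\qquad G=BR^{-1}B^H .
\end{equation}
Here $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $H,X\in\HH_n$, and $R\in\HH_m$ is nonsingular, with $\HH_n$ the real space of Hermitian matrices of order $n$. The equation depends on $B$ and $R$ only through $G$, so having at most $m$ inputs means that $\rank G\leq m$. We assume throughout that $n\geq2$ and $1\leq m\leq n$, and we put
\[
k:=n-m .
\]
The $j$-fold composition of $\cR$ is written $\cR^{(j)}$, and matrix inequalities refer to the semidefinite order.

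When $R>0$ and $H\geq0$, equation \eqref{cdare} governs the linear quadratic regulator (LQR) problem for the antilinear system $x_{j+1}=A\overline{x_j}+B\overline{u_j}$; see \cite{wz17,z17}. For Hermitian weights, its maximal solution was constructed in \cite{fc23}, and other extremal solutions were studied in \cite{c24}.

A basic device in this subject, used by Lin and Chiang \cite{lc18}, removes the conjugation by applying $\cR$ twice. If $I+G\overline H$ is nonsingular, the result is the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\cR^{(2)}(X)=\widehat A^HX(I+\widehat GX)^{-1}\widehat A+\widehat H,
\end{equation}
with
\begin{equation}\label{coeff}
\begin{gathered}
\widehat A=\overline A(I+G\overline H)^{-1}A,\qquad
\widehat G=\overline G+\overline A(I+G\overline H)^{-1}GA^T,\\
\widehat H=H+A^H\overline H(I+G\overline H)^{-1}A .
\end{gathered}
\end{equation}
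Chiang and Fan \cite{cf22} investigated what \eqref{dare} inherits from \eqref{cdare}. Under the assumptions of \cite{fc23}, they showed that the two equations have the same maximal solution and the same two-step closed-loop matrix. Their accelerated iteration then works with the coefficients of the higher iterates $\cR^{(2r)}$.

These results suggest a stronger question. Does the transformed DARE inherit \emph{everything}, in the sense that $\cR$ can be recovered from it? For $r\geq1$, let $\mathcal F_r(\cR)$ be the set of operators $\cR'$ of the form \eqref{cdare}, with $\rank G'\leq m$, such that $\cR'^{(2r)}=\cR^{(2r)}$ on a nonempty open subset of $\HH_n$ where both sides are defined. We ask when $\mathcal F_r(\cR)=\{\cR\}$. The trivial change $A\mapsto e^{i\theta}A$ does not alter the operator, so it is not counted.

We answer the question for generic data. Consider the real manifold
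\[
\mathbb K_{n,m}:=\{(A,G,H)\in\C^{n\times n}\times\HH_n\times\HH_n\mid \det A\neq0,\ \rank G=m\}
\]
of dimension $4n^2-k^2$. A property is called \emph{generic} if it holds outside a closed, nowhere dense, semialgebraic subset of $\mathbb K_{n,m}$. Such a subset has measure zero. The LQR data with $G\geq0$ and $H>0$ form an open part of $\mathbb K_{n,m}$, so generic statements apply to almost all of them. Our main result, Theorem~\ref{main}, implies that for each $r\geq1$
\[
\mathcal F_r(\cR)=\{\cR\}\ \text{ generically}\quad\Longleftrightarrow\quad m\leq n-\sqrt n .
\]
It also describes how uniqueness fails beyond this threshold.

We are not aware of earlier work on the injectivity of \eqref{coeff}. For $G=H=0$ the problem is to solve $\overline AA=\widehat A$, which belongs to the consimilarity theory of Hong and Horn \cite{hh88}. Without the rank constraint, we obtain all roots from the simplest case of the congruence canonical form \cite{hs06}; a related link between Riccati equations with a transpose and palindromic pencils appears in \cite{bimp21}. These roots depend on $n-1$ parameters, and the rank constraint imposes $k^2$ conditions. This count predicts the threshold. It shows neither that the conditions are independent nor that a second, distant root is absent.

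The situation resembles the Ledermann bound in factor analysis, where generic local identifiability is due to Shapiro \cite{s85} and generic global identifiability to Bekker and ten Berge \cite{bt97}. We also borrow an idea from tensor identifiability \cite{cc02,co12}: two representations of a generic point must produce the same tangent space. The new observation is that, in our problem, one normal vector to this tangent space gives a \emph{linear} system for the unknown root. In a suitable limit its matrix is a weighted graph Laplacian, whose rank we control by a discrete Fourier construction.

Section~\ref{sec2} reduces the question to a rank problem and proves the auxiliary lemmas. Section~\ref{sec3} contains the main theorem. Section~\ref{sec4} gives a reconstruction algorithm for generic data with $2m<n$. Two exact examples follow in Section~\ref{sec5}, and Section~\ref{sec6} closes the paper.

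\section{Preliminaries}\label{sec2}

For a vector $c$, let $D_c$ be the diagonal matrix with diagonal $c$; we abbreviate $D_\lambda$ to $\Lambda$. For a square matrix $Z$, $\diag(Z)$ is the vector of its diagonal entries. The entrywise product is denoted by $\odot$, the all-ones vector by $\one$, and $\one^\perp:=\{x\in\C^n\mid\one^Tx=0\}$. Matrices of order $2n$ are partitioned into blocks of order $n$. We fix $r\geq1$ and put
\[
q:=2nr,\qquad \mathcal G_q:=\{\Omega\in\C^{n\times n}\mid \Omega\text{ is diagonal},\ \Omega^q=I\}.
\]

Standard facts on complex varieties are used as in \cite{h92}. In particular, the set $\mathcal M$ of complex $n\times n$ matrices of rank at most $m$ is irreducible. At a matrix $Q$ of rank $m$ it is smooth, and the annihilator of its tangent space under the pairing $\tr(Y\dot Q)$ is
\[
\mathcal N(Q):=\{Y\in\C^{n\times n}\mid QY=YQ=0\},\qquad\dim\mathcal N(Q)=k^2 .
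\]

Let $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ and $\mathcal U:=\{M\mid M^HJM=J\}$. The usual formula
\begin{equation}\label{M}
M=M(A,G,H):=\bb A^{-1}&A^{-1}G\\ HA^{-1}&A^H+HA^{-1}G\eb
\end{equation}
is a bijection from the triples with $A$ nonsingular and $G,H\in\HH_n$ onto the matrices in $\mathcal U$ with $M_{11}$ nonsingular. We associate with $M$ the matrices
\[
S:=M\overline M,\qquad K:=MJ^{-1}.
\]
Since $\overline M=J^{-1}M^{-T}J$ for $M\in\mathcal U$, they satisfy
\begin{equation}\label{cosq}
KK^{-T}=-S,\qquad K_{11}=M_{12}=A^{-1}G .
\end{equation}
If $I+G\overline H$ is nonsingular, block multiplication gives $S=M(\widehat A,\widehat G,\widehat H)$. Primes will mark the corresponding objects for a second operator $\cR'$.

\begin{Lemma}\label{lem:lft}
Let $(A,G,H)\in\mathbb K_{n,m}$.
\begin{enumerate}
\item[(i)] If $\cR'\in\mathcal F_r(\cR)$, then $A'$ is nonsingular and $S'^q=S^q$.
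\item[(ii)] Let $A'$ be nonsingular and $\rank G'\leq m$. If $S'=S$, then $\cR'\in\mathcal F_r(\cR)$. Moreover, $\cR'=\cR$ if and only if $M'$ is a scalar multiple of $M$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The derivative of $\cR$ at $X$ is $Z\mapsto T^H\overline ZT$, where $T=(I+G\overline X)^{-1}A$. It is invertible exactly when $A$ is. The chain rule now shows that $A'$ is nonsingular in (i). Also, an operator with nonsingular $A$ is a local diffeomorphism on an open dense set, so all its iterates are defined on open dense sets. The identity
\[
M\bb I\\ \overline X\eb=\bb I\\ \cR(X)\eb T^{-1}
\]
shows that $S^r$ maps the graph of $X$ onto the graph of $\cR^{(2r)}(X)$.

If a matrix $F$ fixes the graphs of all $X$ in a nonempty open subset of $\HH_n$, then $F_{21}+F_{22}X=XF_{11}+XF_{12}X$ identically in $X$, and so $F$ is scalar. This proves (ii), and in (i) it gives $S'^r=\eta S^r$ for a scalar $\eta$. As $\det S=\det S'=1$, we have $\eta^{2n}=1$, and hence $S'^q=S^q$.
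\end{proof}

To describe the roots, define
\[
L_\lambda(Z):=Z+\Lambda Z^T,\qquad
\mathcal O:=\{\lambda\in\C^n\mid(\lambda_i\lambda_j)^q\neq1\text{ for all }i,j\}.
\]
A direct computation gives
\begin{equation}\label{Lprop}
L_{-\lambda}(L_\lambda(Z))=Z-\Lambda Z\Lambda,\qquad \tr(YL_\lambda(Z))=\tr(L_\lambda(Y)Z).
\end{equation}
Thus $L_\lambda$ is invertible for $\lambda\in\mathcal O$. Note that $0\in\mathcal O$ and that $\mathcal O$ is invariant under $\mathcal G_q$.

Call $(\lambda,W)\in(\C^*)^n\times\C^{2n\times2n}$ \emph{admissible} if the $2n$ numbers $\lambda_i^{\pm q}$ are distinct and both $W$ and $W_{12}$ are nonsingular. In that case $\lambda\in\mathcal O$, and we put
\[
P:=W_{12}^{-1}W_{11},\qquad K_W(\mu,c):=W\bb0&D_c\\ D_\mu D_c&0\eb W^T\quad(\mu,c\in\C^n).
\]
The leading block of this matrix is
\begin{equation}\label{K11}
K_W(\mu,c)_{11}=W_{12}\,L_\mu(PD_c)\,W_{12}^T .
\end{equation}
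We say that $(\lambda,W)$ \emph{represents} $(A,G,H)$ if $K=K_W(\lambda,\one)$. By \eqref{cosq}, this implies $-S=W(\Lambda^{-1}\oplus\Lambda)W^{-1}$.

\begin{Lemma}\label{lem:roots}
\begin{enumerate}
\item[(i)] Let $W$ be nonsingular, and let $d\in\C^{2n}$ satisfy $d_id_j\neq1$ whenever $|i-j|\neq n$. Every solution of $K'=WD_dW^{-1}K'^T$ has the form $K_W(\mu,c)$, where $\mu=(d_{n+1},\ldots,d_{2n})^T$ and $c\in\C^n$.
\end{enumerate}
Suppose next that an admissible pair $(\lambda,W)$ represents $(A,G,H)\in\mathbb K_{n,m}$.
\begin{enumerate}
\item[(ii)] If $\cR'\in\mathcal F_r(\cR)$, then $K'=K_W(\Omega\lambda,c)$ for some $\Omega\in\mathcal G_q$ and $c\in(\C^*)^n$ with
\begin{equation}\label{rankprob}
\rank L_{\Omega\lambda}(PD_c)\leq m .
\end{equation}
\item[(iii)] There is an involution $i\mapsto i^*$ with $\{\lambda_{i^*}^{\pm1}\}=\{\overline{\lambda_i}^{\,\pm1}\}$. The solutions $M'\in\mathcal U$ of $M'\overline{M'}=S$ are exactly the matrices $\Theta_cM=K_W(\lambda,c)J$, where
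\[
\Theta_c:=W(D_c\oplus D_c)W^{-1},\qquad
c\in\mathcal T:=\{c\in\C^n\mid \overline{c_i}\,c_{i^*}=1\text{ for all }i\}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The matrix $K_0=W^{-1}K'W^{-T}$ satisfies $K_0=D_dK_0^T=D_dK_0D_d$. Its $(i,j)$ entry therefore vanishes unless $|i-j|=n$, and $(K_0)_{n+i,i}=d_{n+i}(K_0)_{i,n+i}$.

(ii) The matrix $S'$ commutes with $S'^q=S^q$, whose eigenvalues are simple. Hence $-S'=WD_dW^{-1}$ with $D_d^q=\Lambda^{-q}\oplus\Lambda^q$. Admissibility shows that $d$ satisfies the hypothesis of (i). Now use \eqref{cosq} and \eqref{K11}.

(iii) By (i) and \eqref{cosq}, a matrix $M'\in\mathcal U$ is a solution if and only if $M'=\Theta_cM$ for some $c\in(\C^*)^n$. It remains to decide when $\Theta_c\in\mathcal U$. We have $\Theta_c=\sum_ic_i\Pi_i$, where $\Pi_i$ is the spectral projector of $-S$ for the pair $\lambda_i^{\pm1}$. The relation $J^{-1}S^HJ=S^{-1}$ gives the involution, together with $J^{-1}\Pi_i^HJ=\Pi_{i^*}$. Thus $J^{-1}\Theta_c^HJ\Theta_c=\sum_i\overline{c_i}c_{i^*}\Pi_{i^*}$, which equals $I$ exactly for $c\in\mathcal T$.
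\end{proof}

The set $\mathcal T$ is a real manifold of dimension $n$, and each of its tangent spaces spans $\C^n$ over $\C$. The next lemma lets us study \eqref{rankprob} with no Hermitian structure.

\begin{Lemma}\label{lem:generic}
Let $\mathcal Z$ be a nonempty Zariski open subset of $\mathcal O\times\mathcal M$. A generic element of $\mathbb K_{n,m}$ is represented by an admissible pair with $(\lambda,L_\lambda(P))\in\mathcal Z$.
\end{Lemma}

\begin{proof}
Let $\mathcal V$ be the irreducible variety of nonsingular $K\in\C^{2n\times2n}$ with $K_{11}\in\mathcal M$. Let $\mathcal W$ consist of the admissible pairs with $L_\lambda(P)\in\mathcal M$. The coordinates $(\lambda,L_\lambda(P),W_{12},W_{21},W_{22})$ identify $\mathcal W$ with a nonempty Zariski open subset of $\mathcal O\times\mathcal M\times\C^{3n^2}$.

The map $(\lambda,W)\mapsto K_W(\lambda,\one)$ sends $\mathcal W$ onto a subset of $\mathcal V$ that is open in the Euclidean topology. Indeed, simple eigenvalues and their eigenvectors vary continuously, Lemma~\ref{lem:roots}(i) applies to nearby matrices, and $D_c$ can be absorbed into the first $n$ columns of $W$. The map is therefore dominant. By Chevalley's theorem, the image of the part of $\mathcal W$ lying over $\mathcal Z$ contains $\{K\in\mathcal V\mid p(K)\neq0\}$, for some polynomial $p$ that does not vanish identically on $\mathcal V$.

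Suppose that $p(M(A,G,H)J^{-1})$ vanished on a nonempty open subset of $\mathbb K_{n,m}$. Write $G=B\Sigma B^H$ there, with a fixed diagonal sign matrix $\Sigma$. We obtain a rational identity in $A,A^H,B,B^H,H$ on an open set. It remains valid when $A^H$ and $B^H$ are replaced by independent matrices and $H$ by an arbitrary complex matrix. Formula \eqref{M} then produces every matrix with $M_{11}$ nonsingular and $\rank M_{12}\leq m$. So $p$ would vanish on a dense subset of $\mathcal V$, a contradiction.
\end{proof}

Our last lemma concerns matrices that will arise in the limit $\lambda\to0$. For $Q,Y\in\C^{n\times n}$ and $\Omega\in\mathcal G_q$, define
\[
\Delta_\Omega(Q,Y):=Q\odot Y-\Omega^{-1}D_{\diag(Q^TY)},\qquad \Delta:=\Delta_I .
\]
The matrix $\Delta(Q,Y)$ has zero column sums, like a graph Laplacian. Its range lies in $\one^\perp$, and
\begin{equation}\label{Dl}
\Delta(Q,Y)\ell=\diag(YD_\ell Q^T)-\ell\odot\diag(Q^TY).
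\end{equation}

\begin{Lemma}\label{lem:key}
\begin{enumerate}
\item[(i)] If $k^2\leq n-1$, there are $Q$ of rank $m$ and $\ell\in\C^n$ such that $Y\mapsto\Delta(Q,Y)\ell$ is injective on $\mathcal N(Q)$.
\item[(ii)] If $k^2\geq n$, there are $Q$ of rank $m$, $Y\in\mathcal N(Q)$ and $\ell\in\C^n$ such that
\begin{enumerate}
\item[(a)] $\Delta(Q,Y)\ell=0$;
\item[(b)] $Y'\mapsto\Delta(Q,Y')\ell$ maps $\mathcal N(Q)$ onto $\one^\perp$;
\item[(c)] $\rank\Delta(Q,Y)=n-1$;
\item[(d)] $\Delta_\Omega(Q,Y)$ is nonsingular for every $\Omega\in\mathcal G_q\setminus\{I\}$.
\end{enumerate}
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $f_a:=(e^{2\pi iaj/n})_{j=1}^n$ for $a\in\mathbb Z$. Then $f_0=\one$ and $f_a\odot f_b=f_{a+b}$. The product $f_a^Tf_b$ is $n$ if $n$ divides $a+b$, and is zero otherwise. The vectors $f_1,\ldots,f_{n-1}$ form a basis of $\one^\perp$. For nonsingular $N\in\C^{m\times m}$, the matrix
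\[
Q_N:=\sum_{a,b=1}^mN_{ab}f_af_b^T
\]
has rank $m$, and
\[
\mathcal N(Q_N)=\mathcal Y:=\operatorname{span}\{f_af_{a'}^T\mid 0\leq a,a'\leq k-1\}.
\]
For $Y\in\mathcal Y$ we also have $Q_N^TY=YQ_N^T=0$. Hence \eqref{Dl} gives
\begin{equation}\label{fourier}
\Delta(Q_N,Y)\one=0,\qquad
\Delta(Q_N,f_af_{a'}^T)f_k=n\sum_{b=1}^mN_{b,m-a'}f_{a+b},
\end{equation}
where the sum is read as zero if $a'\geq m$.

(i) There is nothing to prove for $k=0$. Otherwise $k^2-k+1\leq m$. Take $\ell=f_k$, and let $N$ be a permutation matrix whose last $k$ columns are $e_1,e_{k+1},\ldots,e_{k^2-k+1}$. By \eqref{fourier}, the image of $\mathcal Y$ is spanned by $f_1,\ldots,f_{k^2}$, so it has dimension $k^2$.

(ii) Here $k\geq2$. Steps 1 and 2 establish (a)--(c) when $(m,k)\neq(2,2)$, Step 3 treats the excluded pair, and Step 4 adds (d).

\emph{Step 1.} We find $Q=Q_N$ and $Y\in\mathcal Y$ that satisfy (a) and (b) with $\ell=f_k$, such that $\rank\Delta(Q,Y)=n-2$ and
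\begin{equation}\label{Z}
Z:=Y^TD_vQ+YD_vQ^T\neq0\quad\text{for some $v$ with }v^T\Delta(Q,Y)=0 .
\end{equation}
Start from
\[
Q=\sum_{b=1}^m\nu_bf_bf_{m+1-b}^T,\qquad Y=\sum_{a=0}^{k-1}y_af_af_{k-1-a}^T,
\]
with all $\nu_b\neq0$. Then
\[
\Delta(Q,Y)=\sum_{s=1}^{n-1}h_sf_sf_{-s}^T,\qquad h_s:=\sum_{a+b=s}y_a\nu_b .
\]
For $v=f_{-k}$, the coefficient of $f_0f_m^T$ in $Z$ is $nw$, where $w:=y_{k-1}\nu_1+y_0\nu_m$. Thus (a), the rank assertion and \eqref{Z} follow from
\begin{equation}\label{hw}
h_k=0,\qquad h_s\neq0\quad(1\leq s\leq n-1,\ s\neq k),\qquad w\neq0 .
\end{equation}

Suppose first that $m\leq k$, and take all $\nu_b=1$. The $h_s$ and $w$ are nonzero linear forms in $y$. The support of $h_k$ is $\{k-m,\ldots,k-1\}$. It differs from the support of every other $h_s$. It also differs from the support $\{0,k-1\}$ of $w$, because $(m,k)\neq(2,2)$. A general $y$ in the hyperplane $h_k=0$ therefore satisfies \eqref{hw}. All columns of $N$ occur in \eqref{fourier}, so (b) holds as well.

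Suppose next that $m>k$. Take $y_{k-1}=1$, $y_0=-1$ and the other $y_a$ zero. Take $\nu_1=k$ and $\nu_b=b$ for $2\leq b\leq m$. Then $h_s=\nu_{s-k+1}-\nu_s$, with out-of-range terms omitted, and $w=k-m$. So \eqref{hw} holds.

To obtain (b) in this case, keep $Y$ fixed and let $N$ vary in the linear space $\mathcal E$ defined by $\Delta(Q_N,Y)f_k=0$. By \eqref{fourier}, $\mathcal E$ contains every matrix whose column $m$ is $e_1$ and whose column $m-k+1$ is $e_k$. The set
\[
\{1,m\}\cup\{jk\mid j\geq1,\ jk<m\}
\]
has $1+\lceil m/k\rceil\leq k$ elements, since $m\leq k^2-k$. Enlarge it to a $k$-element set $\mathcal B\subseteq\{1,\ldots,m\}$. Then $1,k\in\mathcal B$ and
\[
\mathcal B+\{0,\ldots,k-1\}=\{1,\ldots,n-1\}.
\]
Thus $\mathcal E$ contains a permutation matrix whose last $k$ columns are the $e_b$ with $b\in\mathcal B$, and this matrix satisfies (b). Consequently (b) holds on a dense subset of $\mathcal E$. Choose $N$ in this subset, close to the antidiagonal matrix given by $\nu$. The rank of $\Delta(Q_N,Y)$ cannot drop, and it cannot exceed $n-2$, because $\one$ and $f_k$ remain in the kernel. The left kernel therefore varies continuously, and \eqref{Z} persists.

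\emph{Step 2.} Choose $E$ with $\tr(EZ)\neq0$, and put $g=I+\delta E$. Then $\mathcal N(Qg^{-1})=g\mathcal Y$. By (b), for small $\delta$ there is a smooth curve $Y_\delta\in\mathcal Y$, with $Y_0=Y$, such that
\[
\Delta^\delta f_k=0,\qquad \Delta^\delta:=\Delta(Qg^{-1},gY_\delta).
\]
Properties (a) and (b) hold along this curve. From \eqref{Dl},
\[
v^T\Delta^\delta\one=\tr\bigl(D_v(gY_\delta g^{-T}Q^T-g^{-T}Q^TgY_\delta)\bigr).
\]
Since $Y_\delta Q^T=Q^TY_\delta=0$, the derivative of this expression at $\delta=0$ is
\[
-\tr(D_vYE^TQ^T)-\tr(D_vQ^TEY)=-\tr(EZ)\neq0 .
\]
But $v$ and $\one$ are left and right null vectors of $\Delta^0$. So the curve $\Delta^\delta$ is not tangent to the manifold of matrices of rank $n-2$. Hence (c) holds for some arbitrarily small $\delta$.

\emph{Step 3.} For $m=k=2$, take
\[
Q=\bb1&0&1&1\\0&1&2&0\\1&0&1&1\\1&1&3&1\eb,\qquad
Y=\bb-1&-1\\-2&0\\1&0\\0&1\eb\bb y_1&y_2\\y_3&y_4\eb\bb-1&0&1&0\\-1&-1&0&1\eb .
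\]
These matrices $Y$ fill $\mathcal N(Q)$. Components $1$, $2$ and $4$ of $\Delta(Q,Y)\ell$ are
\begin{gather*}
(y_1+y_3)(\ell_1-\ell_3)+(y_2+y_4)(\ell_1-\ell_4),\qquad y_4\ell_2-4y_1\ell_3,\\
y_3(3\ell_3-\ell_1)+y_4(\ell_4-\ell_1-\ell_2).
\end{gather*}
They vanish at $\ell=(2,4,1,1)^T$ and $y=(1,-7,5,1)^T$. At this $\ell$ they are the independent forms $y_1+y_2+y_3+y_4$, $4(y_4-y_1)$ and $y_3-5y_4$. At this $y$ they are the independent forms $6(\ell_4-\ell_3)$, $\ell_2-4\ell_3$ and $-6\ell_1-\ell_2+15\ell_3+\ell_4$. This proves (a)--(c).

\emph{Step 4.} The pairs $(Q,Y)$ with $\rank Q=m$ and $Y\in\mathcal N(Q)$ form an irreducible variety $\mathcal P$, being a vector bundle over the matrices of rank $m$. Near the pair just constructed, $\Delta(Q,Y)$ has constant rank $n-1$. Its null vector $\ell$ can be chosen continuously, so (a)--(c) hold throughout a neighborhood in $\mathcal P$. It suffices to show that $\det\Delta_\Omega$ does not vanish identically on $\mathcal P$ when $\Omega\neq I$.

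Choose vectors $x,y,u$ without zero entries such that
\[
\one^Tx=1,\qquad \one^T\Omega x\neq1,\qquad y^T\one=0,\qquad u^Tx=0 .
\]
The pair $(xy^T,\one u^T)$ lies in the closure of $\mathcal P$. Indeed, the equations $Q\one=0$ and $u^TQ=0$ define a copy of $\C^{(n-1)\times(n-1)}$, in which a matrix of rank one is a limit of matrices of rank $m$. At this pair
\[
\Delta_\Omega=(x\one^T-\Omega^{-1})D_{y\odot u},
\]
which is nonsingular because $\one^T\Omega x\neq1$.
\end{proof}

\section{Identifiability of the CDARE}\label{sec3}

We first solve the rank problem \eqref{rankprob} over $\C$, and then return to Hermitian data. Put
\[
\mathcal I:=\{(\lambda,P,c)\in\mathcal O\times\C^{n\times n}\times(\C^*)^n\mid Q:=L_\lambda(PD_c)\in\mathcal M\}.
\]
The coordinates $(\lambda,Q,c)$ identify $\mathcal I$ with the irreducible variety $\mathcal O\times\mathcal M\times(\C^*)^n$. Let $\pi(\lambda,P,c):=(\lambda,P)$, and let $\mathcal X$ be the Zariski closure of $\pi(\mathcal I)$ in $\C^n\times\C^{n\times n}$.

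Let $z=(\lambda,P,c)\in\mathcal I$ with $\rank Q=m$. The tangent space $T_z\mathcal I$ is defined by $\tr(Y\dot Q)=0$ for all $Y\in\mathcal N(Q)$. By \eqref{Lprop},
\begin{equation}\label{diff}
\tr(Y\dot Q)=\kappa^T\dot\lambda+\tr(\Xi\dot P)+\Gamma_z(Y)^T\dot c,
\end{equation}
where
\begin{equation}\label{cov}
\kappa=D_c\diag(P^TY),\qquad \Xi=D_cL_\lambda(Y),\qquad \Gamma_z(Y):=\diag(L_\lambda(Y)P).
\end{equation}
We regard $\Gamma_z$ as a linear map on $\mathcal N(Q)$. Its rank is at most $n-1$, because $c^T\Gamma_z(Y)=\tr(YQ)=0$. Call $z\in\mathcal I$ \emph{regular} if
\[
\rank Q=m\quad\text{and}\quad\rank\Gamma_z=\min\{k^2,n-1\}.
\]
This is a Zariski open condition. Formula \eqref{diff} has two consequences.
\begin{enumerate}
\item[(T1)] The kernel of $d\pi$ on $T_z\mathcal I$ has dimension $n-\rank\Gamma_z$.
\item[(T2)] The covectors $(\kappa,\Xi)$ that annihilate $d\pi(T_z\mathcal I)$ are exactly those given by \eqref{cov} with $Y\in\ker\Gamma_z$. We call them the \emph{normals} at $z$.
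\end{enumerate}

\begin{Proposition}\label{prop}
There is a nonempty Zariski open set $\mathcal Z\subseteq\mathcal O\times\mathcal M$ such that the following hold for $(\lambda,Q)\in\mathcal Z$ and $P=L_\lambda^{-1}(Q)$.
\begin{enumerate}
\item[(i)] The point $(\lambda,P,\one)$ is regular.
\item[(ii)] If $k^2\geq n-1$, all points $(\Omega\lambda,P,c)\in\mathcal I$ with $\Omega\in\mathcal G_q$ are regular. Up to scalar multiples of $c$, there are finitely many of them.
\item[(iii)] If $k^2\geq n$, each of these points has $\Omega=I$ and $c\in\C^*\one$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The substitutions $(P,c)\mapsto(PD,D^{-1}c)$, with $D$ diagonal and nonsingular, preserve $Q$ and regularity. So it is enough to prove the assertions on a dense Zariski open set of points $z=(\lambda,P,c_0)\in\mathcal I$, with $c_0$ in place of $\one$.

(i) Take $Q$ and $\ell$ from Lemma~\ref{lem:key}. For small $\epsilon\neq0$, put
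\[
P_\epsilon:=L_{\epsilon\ell}^{-1}(Q),\qquad z_\epsilon:=(\epsilon\ell,P_\epsilon,\one).
\]
For $Y\in\mathcal N(Q)$, the equation $YQ=0$ reads $YP_\epsilon=-\epsilon YD_\ell P_\epsilon^T$. Hence \eqref{Dl} and \eqref{cov} give
\begin{equation}\label{limit}
\Gamma_{z_\epsilon}(Y)=-\epsilon\,\Delta(P_\epsilon,Y)\ell .
\end{equation}
Since $P_\epsilon\to Q$, Lemma~\ref{lem:key} shows that $z_\epsilon$ is regular for small $\epsilon\neq0$. The regular points therefore form a dense Zariski open set.

(ii) By (T1), $\dim\mathcal X=\dim\mathcal I-1$. The nonregular points form a proper closed subset of $\mathcal I$ that is invariant under $c\mapsto tc$. Their image under $\pi$ thus has dimension at most $\dim\mathcal I-2$. Let $\mathcal X_0$ be the union of the closure of this image and the singular locus of $\mathcal X$, so that $\dim\mathcal X_0<\dim\mathcal X$.

Write $\tau_\Omega(\lambda,P):=(\Omega\lambda,P)$. For $z$ in a dense Zariski open set, none of the points $\tau_\Omega\pi(z)$ lies in $\mathcal X_0$. All their preimages are then regular. By (T1), each of these fibers has dimension at most one, so it is a finite union of orbits of $c\mapsto tc$.

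(iii) Define a matrix $\Psi(\lambda,P,\kappa,\Xi)\in\C^{n\times n}$ by
\[
\Psi(\lambda,P,\kappa,\Xi)\,d:=\diag\bigl(P^TL_\lambda^{-1}(D_d\Xi)\bigr)-D_d\kappa\qquad(d\in\C^n).
\]
Eliminating $Y$ from \eqref{cov} shows that every normal at $(\lambda,P,c)$ satisfies
\begin{equation}\label{linear}
\Psi(\lambda,P,\kappa,\Xi)\,(c_1^{-1},\ldots,c_n^{-1})^T=0 .
\end{equation}

We claim that each $z$ in a dense Zariski open subset of $\mathcal I$ has a normal with
\begin{equation}\label{good}
\rank\Psi(\lambda,P,\kappa,\Xi)\geq n-1,\qquad
\det\Psi(\Omega\lambda,P,\Omega^{-1}\kappa,\Xi)\neq0\quad(\Omega\in\mathcal G_q\setminus\{I\}).
\end{equation}
The spaces $\ker\Gamma_z$ form a vector bundle over the regular points, and \eqref{good} is a Zariski open condition on this bundle. So one example suffices. Take $Q,Y,\ell$ from Lemma~\ref{lem:key}(ii). By (a), (b) and \eqref{limit}, there are $Y_\epsilon\in\ker\Gamma_{z_\epsilon}$ with $Y_\epsilon\to Y$. The corresponding normals satisfy $\kappa_\epsilon\to\diag(Q^TY)$ and $\Xi_\epsilon\to Y$. Since $L_0$ is the identity,
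\[
\Psi(\epsilon\Omega\ell,P_\epsilon,\Omega^{-1}\kappa_\epsilon,\Xi_\epsilon)\longrightarrow\Delta_\Omega(Q,Y)^T\qquad(\Omega\in\mathcal G_q).
\]
The claim follows from (c) and (d).

Now let $x\in\mathcal X\setminus\mathcal X_0$. At every $z'\in\pi^{-1}(x)$, the space $d\pi(T_{z'}\mathcal I)$ is contained in $T_x\mathcal X$ and has the same dimension. Thus all points of $\pi^{-1}(x)$ have the same normals, namely the annihilator of $T_x\mathcal X$.

Suppose that $\tau_\Omega\mathcal X=\mathcal X$ for some $\Omega\neq I$. The set $\pi(\mathcal I)$ contains a dense Zariski open subset of $\mathcal X$. We can therefore choose $z$, with a normal satisfying \eqref{good}, such that both $x=\pi(z)$ and $\tau_\Omega x$ lie in $\pi(\mathcal I)\setminus\mathcal X_0$. Then $(\Omega^{-1}\kappa,\Xi)$ annihilates $T_{\tau_\Omega x}\mathcal X$, so it is a normal at a preimage of $\tau_\Omega x$. Equation \eqref{linear} at that preimage contradicts \eqref{good}.

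Hence $\mathcal X\cap\tau_\Omega^{-1}\mathcal X$ is a proper closed subset of $\mathcal X$ for each $\Omega\neq I$. Take any $z=(\lambda,P,c_0)$ that has a normal satisfying \eqref{good} and whose image avoids these subsets and $\mathcal X_0$. If $(\Omega\lambda,P,c)\in\mathcal I$, then $\Omega=I$, and the chosen normal at $z$ is also a normal at $(\lambda,P,c)$. By \eqref{linear}, the entrywise inverses of $c$ and $c_0$ lie in the kernel of one matrix of rank at least $n-1$. So $c$ is a multiple of $c_0$.
\end{proof}

We can now prove the main result. By Lemma~\ref{lem:lft}, the operators coming from $\mathbb K_{n,m}$ form the quotient manifold of $\mathbb K_{n,m}$ by the free circle action $A\mapsto e^{i\theta}A$. Part (iii) refers to this manifold.

\begin{Theorem}\label{main}
Let $n\geq2$, $1\leq m\leq n$ and $r\geq1$.
\begin{enumerate}
\item[(i)] If $(n-m)^2\geq n$, then $\mathcal F_r(\cR)=\{\cR\}$ for generic $(A,G,H)\in\mathbb K_{n,m}$.
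\item[(ii)] If $(n-m)^2=n-1$, then $\mathcal F_r(\cR)$ is generically finite. There is a nonempty open subset of $\mathbb K_{n,m}$ on which $G\geq0$, $H>0$, and $\mathcal F_r(\cR)$ contains a second operator with $G'\geq0$, $H'>0$ and the same transformed coefficients \eqref{coeff}.
\item[(iii)] If $(n-m)^2<n-1$, then for generic $(A,G,H)\in\mathbb K_{n,m}$ the set $\mathcal F_r(\cR)$ is, near $\cR$, a smooth manifold of dimension $n-1-(n-m)^2$.
\end{enumerate}
In particular, generic uniqueness holds if and only if $m\leq n-\sqrt n$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, a generic triple is represented by an admissible pair to which Proposition~\ref{prop} applies. Part (i) and the finiteness in (ii) then follow from Lemma~\ref{lem:roots}(ii) and Lemma~\ref{lem:lft}(ii).

For the remaining assertions let $k^2\leq n-1$. If $c\in\mathcal T$ and $(\Theta_cM)_{11}$ is nonsingular, write $\Theta_cM=M(A_c,G_c,H_c)$. The Hermitian matrices of rank $m$ form a submanifold $\HH_{n,m}\subseteq\HH_n$ of codimension $k^2$. We claim that
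\begin{equation}\label{trans}
c\mapsto G_c\ \text{ is transversal to $\HH_{n,m}$ wherever $(\lambda,P,c)$ is regular.}
\end{equation}
Let the columns of $V$ be a basis of $\ker G_c$. The normal component of $\dot G_c$ is
\[
V^H\dot G_cV=V^HA_c\,K_W(\lambda,\dot c)_{11}\,V,
\]
as one sees by differentiating $K_W(\lambda,c)_{11}=A_c^{-1}G_c$. The right side is complex linear in $\dot c\in\C^n$. By \eqref{K11}, \eqref{diff} and $\rank\Gamma_z=k^2$, it maps $\C^n$ onto $\C^{k\times k}$. The tangent space of $\mathcal T$ spans $\C^n$ over $\C$, so its image is a real subspace of $\HH_k$ that spans $\C^{k\times k}$ over $\C$. This image must be $\HH_k$, which proves \eqref{trans}.

(iii) Lemma~\ref{lem:roots}(ii) leaves finitely many possibilities for $S'$, so $S'=S$ for all $\cR'\in\mathcal F_r(\cR)$ near $\cR$. By Lemma~\ref{lem:roots}(iii), these operators come from the $c\in\mathcal T$ near $\one$ with $G_c\in\HH_{n,m}$. By \eqref{trans}, such $c$ form a manifold of dimension $n-k^2$. Dividing by the circle action leaves dimension $n-1-k^2$.

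(ii) We first find an open set on which every root has a positive definite constant term. Let $A_0$ be diagonal with distinct entries in $(0,1)$, let $G_0\geq0$ have rank $m$, and put $M_0=M(A_0,G_0,0)$. The matrix $S_0=M_0\overline{M_0}$ is block upper triangular with diagonal blocks $A_0^{-2}$ and $A_0^2$. Form $\Theta_c=\sum_ic_i\Pi_i$ from its spectral projectors for the reciprocal pairs of eigenvalues. For $|c_1|=\cdots=|c_n|=1$,
\[
\Theta_cM_0=M(A_c,G_c,0),\qquad A_c=A_0D_c^{-1}.
\]
A similarity with the real matrix $\left[\begin{smallmatrix}I&0\\sI&I\end{smallmatrix}\right]\in\mathcal U$ changes these triples into
\[
\bigl((I-sG_c)^{-1}A_c,\ \ (I-sG_c)^{-1}G_c,\ \ s(I-A_c^H(I-sG_c)^{-1}A_c)\bigr).
\]
As $\|A_c\|_2=\|A_0\|_2<1$, the last entry is positive definite for all these $c$ when $s>0$ is small. Fix such an $s$, and consider a small neighborhood in $\mathbb K_{n,m}$ of the new triple with $c=\one$.

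In this neighborhood $G\geq0$. The eigenvalues of $S$ remain simple and positive, because $M\overline M$ has a real characteristic polynomial. Thus $\mathcal T$ is the compact torus $|c_1|=\cdots=|c_n|=1$. By compactness and continuity of the projectors, $(A_c,G_c,H_c)$ exists and $H_c>0$ for every $c\in\mathcal T$.

Take a generic triple in the neighborhood, and let $\mathcal T_1:=\{c\in\mathcal T\mid c_1=1\}$. This is a compact manifold without boundary of dimension $n-1=k^2$. By Proposition~\ref{prop}(ii) and \eqref{trans}, the map $c\mapsto G_c$ on $\mathcal T_1$ is transversal to $\HH_{n,m}$ and avoids all smaller ranks. Consider the homotopy
\[
F(c,t)=(1-t)G_c+tI+t(1-t)E,\qquad(c,t)\in\mathcal T_1\times[0,1].
\]
By the parametric transversality theorem \cite[Chapter~2]{gp74}, for almost every $E\in\HH_n$ it is transversal to the manifolds of Hermitian matrices of each rank at most $m$. Its domain has dimension $k^2+1<(k+1)^2$, so it avoids ranks below $m$. Hence
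\[
\{(c,t)\mid F(c,t)\geq0,\ \rank F(c,t)\leq m\}
\]
is a compact one-dimensional manifold. Its boundary consists of the points $(c,0)$ with $G_c\geq0$ of rank $m$. There is an even number of such points, and $c=\one$ is one of them. Any other one gives an operator $\cR'\neq\cR$ with $S'=S$, $G'\geq0$ and $H'>0$. Both $I+G\overline H$ and $I+G'\overline{H'}$ are nonsingular, so the two sets of coefficients \eqref{coeff} exist and agree.
\end{proof}

\begin{Remark}\em
\begin{enumerate}
\item The competitors in part (i) are not assumed to be generic, close to $\cR$, or semidefinite.
\item The exceptional set may depend on $r$, but the union over all $r$ has measure zero. So if $m\leq n-\sqrt n$, then for almost all data each coefficient triple produced by the accelerated iteration of \cite{cf22} determines the original CDARE among those with at most $m$ inputs.
\item The theorem also measures how special the transformed DAREs are. At a generic point of $\mathbb K_{n,m}$, the fiber of the map \eqref{coeff} has dimension $\max\{n-k^2,1\}$. Its image therefore has codimension $\max\{n,k^2+1\}$ in the $4n^2$-dimensional space of all triples.
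\end{enumerate}
\end{Remark}

\section{A reconstruction algorithm}\label{sec4}

The proof of Theorem~\ref{main}(i) does not give a practical way to find the root. When $2m<n$, however, $\widehat G$ is singular, and its kernel turns the rank constraint into linear equations. This leads to Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Recovery of a generic CDARE with $2m<n$ from its transformed DARE.}\label{alg}
\begin{algorithmic}
\REQUIRE the coefficients $\widehat A,\widehat G,\widehat H$ in \eqref{coeff}.
\ENSURE $G$, $H$, and $A$ up to a unimodular factor.
\STATE Form $S=M(\widehat A,\widehat G,\widehat H)$ and a matrix $U$ whose columns span $\ker S_{12}^T$.
\STATE Find a nonzero $K'\in\C^{2n\times2n}$ with $K'+SK'^T=0$ and $U^TK'_{11}=0$.
\STATE Put $M'=tK'J$, with $t>0$ chosen so that $M'^HJM'=J$.
\RETURN $A=(M'_{11})^{-1}$, $G=AM'_{12}$ and $H=M'_{21}A$.
\end{algorithmic}
\end{algorithm}

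\begin{Theorem}\label{thm:alg}
Let $2m<n$. For generic $(A,G,H)\in\mathbb K_{n,m}$, the coefficients \eqref{coeff} exist, and the solutions of the linear system in Algorithm~\ref{alg} are exactly the multiples of $K$. In exact arithmetic the algorithm therefore returns $(e^{i\theta}A,G,H)$ for some real $\theta$.
\end{Theorem}

\begin{proof}
For fixed $G$, the polynomial $\det(I+G\overline H)$ is nonzero at $H=0$, so \eqref{coeff} is generically defined. By Lemma~\ref{lem:generic}, we may take an admissible representation and impose any nonempty Zariski open condition on $(\lambda,Q)$, where $Q=L_\lambda(P)$. By Lemma~\ref{lem:roots}(i), the solutions of $K'+SK'^T=0$ are the matrices $K_W(\lambda,c)$ with $c\in\C^n$.

A vector $w$ satisfies $w^TS_{12}=0$ exactly when the last $n$ entries of $[w^T\ \ 0]S$ vanish. With $u=W_{12}^Tw$, this means that $u^T[P\Lambda^{-1}\ \ \Lambda]$ lies in the row space of $[P\ \ I]$. By \eqref{Lprop}, an equivalent condition is
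\[
u^T(P-\Lambda P\Lambda)=u^T(Q-\Lambda Q^T)=0 .
\]
We may assume that $Q-\Lambda Q^T$ has its largest possible rank $2m$, which is attained at $Q=\sum_{i=1}^me_ie_{m+i}^T$. Its range is then the sum of the ranges of $Q$ and $\Lambda Q^T$, and the condition becomes
\begin{equation}\label{u}
u^TQ=0,\qquad Q\Lambda u=0 .
\end{equation}
By \eqref{K11}, the equation $w^TK'_{11}=0$ reads $u^TL_\lambda(PD_c)=0$. Subtracting $u^TQD_c=0$, we can write it as
\begin{equation}\label{lap}
\sum_{i=1}^nu_i\lambda_iP_{ji}(c_i-c_j)=0,\qquad j=1,\ldots,n .
\end{equation}
Multiples of $\one$ always solve \eqref{lap}. We must show that, generically, some $u$ satisfying \eqref{u} admits no other solution.

Consider the triples $(\lambda,u,Q)$ with $\lambda\in\mathcal O\cap(\C^*)^n$, $u\neq0$, $Q\in\mathcal M$ and \eqref{u}. They form an irreducible variety, since it is locally a product over $(\lambda,u)$ with fiber the matrices of order $n-1$ and rank at most $m$. Its projection to $(\lambda,Q)$ is surjective, because $2m<n$. So it is enough to find one triple for which \eqref{lap} has rank $n-1$.

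Take $\lambda_1\neq\lambda_2$, $u=\one$ and $Q=xy^T$, where
\[
x=e_1-\frac1{n-2}\sum_{j=3}^ne_j,\qquad y=\frac{e_1}{\lambda_1}-\frac{e_2}{\lambda_2}.
\]
Then \eqref{u} holds, and $P_{ji}=(x_jy_i-\lambda_jx_iy_j)/(1-\lambda_i\lambda_j)$. Given a solution $c$, write $c_i=\alpha+\gamma\lambda_i$ for $i=1,2$. Equation $j\geq3$ of \eqref{lap} is
\[
\frac{c_1-c_j}{1-\lambda_1\lambda_j}=\frac{c_2-c_j}{1-\lambda_2\lambda_j},
\]
whose only solution is $c_j=\alpha+\gamma/\lambda_j$. Equation $j=1$ then becomes
\[
0=\gamma\Bigl(1-\frac{\lambda_2-\lambda_1}{1-\lambda_1\lambda_2}\Bigr)
=\gamma\,\frac{(1+\lambda_1)(1-\lambda_2)}{1-\lambda_1\lambda_2}.
\]
Since $\lambda\in\mathcal O$, we have $\lambda_i\neq\pm1$. Hence $\gamma=0$ and $c=\alpha\one$.
\end{proof}

\section{Examples}\label{sec5}

The first example illustrates the borderline case of Theorem~\ref{main}. The second shows why genericity is needed in part (i). All computations are exact.

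\begin{example}\em
Let $n=2$ and $m=1$, so that $(n-m)^2=n-1$. Take
\[
A=\bb2i&0\\0&3\eb,\qquad B=\bb1-6i\\1\eb,\qquad R=1,\qquad H=0 .
\]
Formula \eqref{coeff} gives the real coefficients
\[
\widehat A=\bb4&0\\0&9\eb,\qquad \widehat G=\bb185&-35\\-35&10\eb,\qquad \widehat H=0 .
\]
The data $(\overline A,\overline B,R,H)$ therefore have the same transformed DARE. The two conjugate Riccati operators differ, since $\overline A$ is not a multiple of $A$. Both CDAREs have the positive definite solution
\[
X=\frac1{13}\bb3&24\\24&296\eb,
\]
as one checks from $AX^{-1}A^H=\overline X^{\,-1}+G$. So knowledge of this solution does not distinguish them either.
\end{example}

\begin{example}\em
Let $n\geq4$ be even and $m=1$, so that $m\leq n-\sqrt n$. Let $A$ be the cyclic shift $e_j\mapsto e_{j+1}$, and take $B=e_1$, $R=1$ and $H=0$. The antilinear system is controllable, and
\[
\widehat A=A^2,\qquad \widehat G=e_1e_1^T+e_2e_2^T,\qquad\widehat H=0 .
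\]
For every unitary $V_0\in\C^{2\times2}$, the matrix $V=V_0\oplus\cdots\oplus V_0$ commutes with $\widehat A$ and $\widehat G$. The single-input triple $(V^TAV,\,V^TG\overline V,\,0)$ has transformed coefficients
\[
(V^H\widehat AV,\,V^H\widehat GV,\,0)=(\widehat A,\widehat G,0).
\]
As $V_0$ varies, $V^TG\overline V$ runs through the orthogonal projectors onto all lines in $\operatorname{span}\{e_1,e_2\}$. Thus $\mathcal F_1(\cR)$ is infinite, and controllability cannot replace genericity in Theorem~\ref{main}(i).
\end{example}

\section{Concluding remarks}\label{sec6}

For generic data with $m\leq n-\sqrt n$, passing from the CDARE to its transformed DARE, or to any higher even iterate, loses no information among equations with at most $m$ inputs. For larger $m$ and $n\geq2$ this fails, even among LQR problems with positive definite weights. At the order $n=500$ used in the experiments of \cite{cf22}, for instance, generic recovery is possible exactly when there are at most $477$ inputs.

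Three problems remain open. We have no explicit description of the exceptional set in Theorem~\ref{main}(i). We have not determined the largest finite number of roots when $(n-m)^2=n-1$. Finally, in the range $n/2\leq m\leq n-\sqrt n$ the root is generically unique, but we do not know an efficient method for computing it.

\begin{thebibliography}{99}

\bibitem{bt97} P.~A. Bekker, J.~M.~F. ten Berge, Generic global identification in factor analysis, Linear Algebra Appl. 264 (1997) 255--263.

\bibitem{bimp21} P.~Benner, B.~Iannazzo, B.~Meini, D.~Palitta, Palindromic linearization and numerical solution of nonsymmetric algebraic $T$-Riccati equations, arXiv:2110.03254, 2021.

\bibitem{c24} C.-Y. Chiang, On the existence of extremal solutions for the conjugate discrete-time Riccati equation, arXiv:2411.01546, 2024.

\bibitem{cf22} C.-Y. Chiang, H.-Y. Fan, Inheritance properties of the conjugate discrete-time algebraic Riccati equation, arXiv:2212.01966, 2022.

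\bibitem{cc02} L.~Chiantini, C.~Ciliberto, Weakly defective varieties, Trans. Amer. Math. Soc. 354 (2002) 151--178.

\bibitem{co12} L.~Chiantini, G.~Ottaviani, On generic identifiability of 3-tensors of small rank, SIAM J. Matrix Anal. Appl. 33 (2012) 1018--1037.

\bibitem{fc23} H.-Y. Fan, C.-Y. Chiang, On the maximal solution of the conjugate discrete-time algebraic Riccati equation, Appl. Math. Lett. 135 (2023) 108438.

\bibitem{gp74} V.~Guillemin, A.~Pollack, Differential Topology, Prentice-Hall, 1974.

\bibitem{h92} J.~Harris, Algebraic Geometry: A First Course, Springer, 1992.

\bibitem{hh88} Y.~P. Hong, R.~A. Horn, A canonical form for matrices under consimilarity, Linear Algebra Appl. 102 (1988) 143--168.

\bibitem{hs06} R.~A. Horn, V.~V. Sergeichuk, Canonical forms for complex matrix congruence and *congruence, Linear Algebra Appl. 416 (2006) 1010--1032.

\bibitem{lc18} M.~M. Lin, C.-Y. Chiang, An accelerated technique for solving one type of discrete-time algebraic Riccati equations, J. Comput. Appl. Math. 338 (2018) 91--110.

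\bibitem{s85} A.~Shapiro, Identifiability of factor analysis: some results and open problems, Linear Algebra Appl. 70 (1985) 1--7.

\bibitem{wz17} A.-G. Wu, Y.~Zhang, Complex Conjugate Matrix Equations for Systems and Control, Springer, 2017.

\bibitem{z17} B.~Zhou, On linear quadratic optimal control of discrete-time complex-valued linear systems, arXiv:1709.05033, 2017.

\end{thebibliography}

\end{document}
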